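# Sign Changes and the Length of Look-Ahead Steps for Hermitian Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Look-ahead versions of the Levinson algorithm step over ill-conditioned leading principal submatrices of a Toeplitz matrix. They are efficient only if such submatrices come in short runs, and the user has to guess how short. We show that, in the Hermitian case, the required step length is bounded by the number of sign changes of the generating measure.

Let $\mu$ be a real measure on the unit circle, and let $s$ be a real trigonometric polynomial of degree $m\ge1$, with $|s|\le1$, such that $s\mu$ is positive and has infinite support. Then among any $2m$ consecutive matrices $T_n(\mu)$ there is one whose smallest singular value is at least $(12m)^{-2m}$ times that of the positive definite matrix $T_n(s\mu)$. No smoothness is needed, and the number $2m$ cannot be reduced.

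If the modulus of the generating function is a positive Hölder continuous function times finitely many power zeros of maximal order $\beta>0$, then the selected matrices have condition numbers of exact order $n^\beta$. Under Szegö's condition, we also give a local look-ahead test. In exact arithmetic and for a sufficiently large threshold, it produces steps of length at most $2m$, and it keeps all pivot blocks, their inverses, and the recurrence coefficients bounded independently of $n$.

## 1 Introduction

Every finite real Borel measure $\mu$ on the unit circle $\mathbb T$ generates a nested family of Hermitian Toeplitz matrices

$$T_n=T_n(\mu)=[\,t_{i-j}\,]_{i,j=0,\ldots,n},\qquad t_j=\int\lambda^{-j}\,d\mu(\lambda). \tag{1.1}$$

If $d\mu=f\,d\theta/2\pi$, where $\lambda=e^{i\theta}$, then $f$ is called the *generating function*, and we write $T_n(f)$. We are interested in the case that $f$ changes sign, so that $T_n$ is indefinite for large $n$. This happens, for example, when a positive definite Toeplitz matrix is shifted in order to compute an interior eigenvalue.

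The Levinson algorithm [13] solves a system with matrix $T_n$ by passing through $T_0,T_1,\ldots,T_{n-1}$. In the indefinite case, some of these may be singular. Runs of exactly singular submatrices were described by Iohvidov [12], and Delsarte, Genin, and Kamp [8] showed how to bypass them. Nearly singular submatrices are handled by the *look-ahead* algorithms of Chan and Hansen [5], Freund and Zha [10], and Gutknecht and Hochbruck [11]. For Hermitian matrices, the algorithm in [10] computes a factorization

$$U_n^HT_nU_n=\operatorname{diag}(D^{(0)},D^{(1)},\ldots,D^{(l)}), \tag{1.2}$$

where $U_n$ is unit upper triangular and each block $D^{(k)}$ corresponds to one step. Its only user parameter is the largest permitted block size $h_{\max}$. Freund and Zha observe that long runs of ill-conditioned submatrices seem not to occur in applications, and their operation counts rest on this observation. We ask whether a sufficient value of $h_{\max}$, valid for all $n$, can be read off from the generating function.

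For $f\ge0$, the growth of the condition numbers is well understood; see Böttcher and Grudsky [3]. If $f$ changes sign, no polynomial bound can hold for all $n$ in general, even for tridiagonal matrices. Accordingly, polynomial growth enters as a hypothesis in the analysis of indefinite systems by Chan, Potts, and Steidl [4]. For piecewise smooth $f$, Deift, Its, and Krasovsky [6] obtained asymptotic formulas for $\det T_n(f)$. When $f$ changes sign, the leading term is a sum whose parts may cancel. They analyzed this cancellation in [7] for two classes of functions with two sign changes, namely shifted smooth unimodal functions and step functions. These results are asymptotic, and they depend on regularity of $f$.

In this paper, we prove an inequality that needs no regularity and holds for every $n$. Let $s$ be a real trigonometric polynomial of degree $m\ge1$ with $|s|\le1$, and suppose that $s\mu$ is positive with infinite support. Such an $s$ exists if $f$ changes sign $2m$ times. We show that

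$$\max_{n\le k\le n+2m-1}\ \frac{\sigma_{\min}(T_k(\mu))}{\sigma_{\min}(T_k(s\mu))}\ \ge\ (12m)^{-2m},\qquad n=0,1,\ldots. \tag{1.3}$$

In this sense, $h_{\max}=2m$ is sufficient, and for $f=\cos m\theta$ no smaller value is. From a slightly stronger form of (1.3), we deduce condition numbers of exact order for functions with power zeros. Under Szegö's condition, we also obtain a look-ahead strategy with uniformly bounded pivot blocks and inverses.

Several ingredients of the proof are classical. Multiplying by a polynomial that absorbs the sign changes is a standard device in Padé approximation; see, e.g., [14]. Combined with the structure theory in [8, 12], it easily excludes $2m$ consecutive *exactly* singular matrices, but that argument gives no bound on the inverses. Lemma 3.1 below is a quantitative form of the factorization of functions with finitely many negative squares; cf. [9]. Near-degenerate Padé indices have been related to the motion of finitely many zeros by Aptekarev and Yattselev [1], who use divisors on a Riemann surface and analytic weights. Our new step is a comparison, by Rouché's theorem, of eigenpolynomials of neighboring matrix pencils.

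We proceed as follows. Section 2 fixes the notation, and Section 3 contains a lower bound for Cauchy transforms. In Section 4, we prove the main theorem. Condition numbers are treated in Section 5, and the look-ahead strategy in Section 6. Section 7 presents examples, and Section 8 lists some open points.

## 2 Preliminaries

In this section, we introduce the matrix pencil that is used to measure near-singularity.

### 2.1 Notation

We write $\mathcal P_n$ for the complex polynomials of degree at most $n$, and we identify a polynomial with its coefficient vector. For $p\in\mathcal P_n$, we set $p^*(\lambda):=\lambda^n\overline{p(1/\bar\lambda)}$. For functions on $\mathbb T$ and a positive measure $\nu$, let

$$(p,q):=\int p\bar q\,\frac{d\theta}{2\pi},\qquad (p,q)_\nu:=\int p\bar q\,d\nu,\qquad [p,q]:=\int p\bar q\,d\mu .$$

The first two forms define norms $\|\cdot\|$ and $\|\cdot\|_\nu$. On $\mathcal P_n$, the norm $\|\cdot\|$ is the Euclidean norm, and $[p,q]=q^HT_np$. For matrices, $\|\cdot\|$ is the spectral norm. The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line. Zeros are counted with multiplicity.

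### 2.2 Sign Changes and the Associated Pencil

**Definition 2.1** *Let $m\ge1$. We say that $\mu$ has at most $2m$ sign changes if there is a Laurent polynomial $s(\lambda)=\sum_{|j|\le m}s_j\lambda^j$, with $s_m\ne0$ and $-1\le s\le1$ on $\mathbb T$, such that $\nu:=s\mu$ is a positive measure with infinite support.*

For a generating function that changes sign at the angles $\theta_1,\ldots,\theta_{2m}$, we use

$$s(e^{i\theta})=\pm\prod_{i=1}^{2m}\sin\frac{\theta-\theta_i}{2}. \tag{2.1}$$

Throughout Sections 3–6, $\mu$, $m$, $s$, and $\nu$ are as in Definition 2.1. The matrices $N_n:=T_n(\nu)$ are positive definite. Hence the pencil $T_n-xN_n$ has real eigenvalues, and we define

$$\gamma_n:=\min\{\,|x| : \det(T_n-xN_n)=0\,\}.$$

Since $\gamma_n$ is the smallest singular value of $N_n^{-1/2}T_nN_n^{-1/2}$, we have

$$\sigma_{\min}(T_n)\ge\gamma_n\,\sigma_{\min}(N_n). \tag{2.2}$$

If $T_n$ is nonsingular, then $K_n:=T_n^{-1}N_n$ is the operator on $\mathcal P_n$ determined by

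$$[K_np,q]=(p,q)_\nu\quad\text{for all}\quad p,q\in\mathcal P_n. \tag{2.3}$$

It is self-adjoint with respect to $(\cdot,\cdot)_\nu$, and its norm in this inner product is $1/\gamma_n$. Let $\mathcal P_n^0$ be the span of the $\lambda^j$ with $m\le j\le n-m$, so that $\mathcal P_n^0=\{0\}$ for $n<2m$. Then $s\mathcal P_n^0\subset\mathcal P_n$, and (2.3) gives

$$K_nq=sq\quad\text{for all}\quad q\in\mathcal P_n^0. \tag{2.4}$$

## 3 Cauchy Transforms of Measures with Few Sign Changes

In this section, we show that the Cauchy transform of a measure with the sign pattern of $s$ and total mass zero can be small only near $m-1$ points or near $\mathbb T$.

**Lemma 3.1** *Let $\sigma$ be a finite real measure with $\sigma(\mathbb T)=0$, and suppose that $s\sigma$ is positive with total mass $M>0$. Then there is a monic polynomial $\pi$ of degree $m-1$ such that $g(z):=\int(\lambda-z)^{-1}d\sigma(\lambda)$ satisfies*

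$$|g(z)|\ge M\left(\frac{1-|z|}{4}\right)^m|\pi(z)|,\qquad |z|<1. \tag{3.1}$$

*In particular, $g$ has at most $m-1$ zeros in the open unit disk.*

*Proof.* Set

$$\Phi(z):=\int\frac{\lambda+z}{\lambda-z}\,s(\lambda)\,d\sigma(\lambda),\qquad \Psi(z):=\int\frac{\lambda+z}{\lambda-z}\,\bigl(s(z)-s(\lambda)\bigr)\,d\sigma(\lambda).$$

The real part of $\Phi$ is the Poisson integral of $s\sigma$, and so

$$\operatorname{Re}\Phi(z)\ge M(1-|z|)/2,\qquad |z|<1. \tag{3.2}$$

The integrand of $\Psi$ is a Laurent polynomial in $z$ and $\lambda$, and it is purely imaginary for $z,\lambda\in\mathbb T$. Thus $\Psi$ is a Laurent polynomial with $\operatorname{Re}\Psi=0$ on $\mathbb T$. From $\sigma(\mathbb T)=0$, we obtain

$$H(z):=z^{m-1}\bigl(\Phi(z)+\Psi(z)\bigr)=2z^ms(z)\,g(z). \tag{3.3}$$

The right-hand side is analytic at $0$, and hence $z^{m-1}\Psi$ is a polynomial.

For $0<t<1$, the function $H_t(z):=z^{m-1}(\Phi(tz)+\Psi(z))$ is analytic on the closed disk, and $z^{1-m}H_t$ has positive real part on $\mathbb T$. By the argument principle, $H_t$ has exactly $m-1$ zeros in the open disk. Let $\pi_t$ be the monic polynomial with these zeros. Then $Q_t:=H_t/(\pi_t\pi_t^*)$ is analytic on the closed disk. On $\mathbb T$, we have $\pi_t\pi_t^*=z^{m-1}|\pi_t|^2$, and therefore

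$$\operatorname{Re}Q_t(z)=\frac{\operatorname{Re}\Phi(tz)}{|\pi_t(z)|^2}\ge4^{1-m}\operatorname{Re}\Phi(tz).$$

The two outer terms are harmonic, so the inequality between them also holds inside the disk. With (3.2) and $|\pi_t^*(z)|\ge(1-|z|)^{m-1}$, it follows that

$$|H_t(z)|\ge2M\left(\frac{1-|z|}{4}\right)^m|\pi_t(z)|.$$

Let $t\to1$ along a sequence for which $\pi_t$ converges to a polynomial $\pi$. By the maximum principle, $|z^ms(z)|\le1$ in the disk. Hence (3.3) gives $|H|\le2|g|$, and (3.1) follows. Finally, (3.1) shows that $\pi/g$ has no poles in the disk, which proves the last assertion. □

## 4 Runs of Ill-Conditioned Submatrices

In this section, we prove that $2m$ consecutive numbers $\gamma_k$ cannot all be small.

### 4.1 Eigenpolynomials of Neighboring Pencils

For each $k$, choose an eigenvalue $x_k$ of the pencil $T_k-xN_k$ with $|x_k|=\gamma_k$, and set $\mu_k:=\mu-x_k\nu$. There is a polynomial $p_k\in\mathcal P_k$ with

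$$\int q\,\bar p_k\,d\mu_k=0\quad\text{for all}\quad q\in\mathcal P_k,\qquad \|p_k\|_\nu=1,\qquad p_k^*=p_k. \tag{4.1}$$

The last condition can be met because the kernel of $T_k(\mu_k)$ is invariant under $p\mapsto p^*$. Indeed, for $p\ne0$, both $p+p^*$ and $i(p-p^*)$ are fixed by this map, and one of them is nonzero.

For $|z|<1$, we define

$$R_k(z):=\int\frac{\overline{p_k(\lambda)}}{\lambda-z}\,d\mu_k(\lambda),$$

$$g_k:=p_kR_k,\qquad a_k:=p_{k+1}R_k,\qquad b_k:=z\,p_kR_{k+1}.$$

**Lemma 4.1** *For $|z|<1$, we have*

$$g_k(z)=\int\frac{|p_k(\lambda)|^2}{\lambda-z}\,d\mu_k(\lambda), \tag{4.2}$$

$$a_kb_k=z\,g_kg_{k+1},\qquad |a_k(z)-b_k(z)|\le\frac{\gamma_k+\gamma_{k+1}}{1-|z|}. \tag{4.3}$$

*Proof.* If $q\in\mathcal P_{k+1}$, then $(q(\lambda)-q(z))/(\lambda-z)$ belongs to $\mathcal P_k$ as a function of $\lambda$. By (4.1),

$$q(z)R_k(z)=\int\frac{q\,\bar p_k}{\lambda-z}\,d\mu_k. \tag{4.4}$$

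The choice $q=p_k$ gives (4.2). The first relation in (4.3) is immediate from the definitions.

For the second relation, we apply (4.4) with $q=p_{k+1}$, and then with index $k+1$ and $q=\lambda p_k$. On $\mathbb T$, we have $p_j=\lambda^j\bar p_j$, and hence $\lambda p_k\bar p_{k+1}=p_{k+1}\bar p_k$. So the two integrands coincide, and only the measures differ:

$$a_k(z)-b_k(z)=(x_{k+1}-x_k)\int\frac{p_{k+1}\bar p_k}{\lambda-z}\,d\nu.$$

The Cauchy–Schwarz inequality completes the proof. □

### 4.2 The Main Theorem

We set $c_m:=(12m)^{-2m}$, and we call an index $k$ *admissible* if $\gamma_k\ge c_m$.

**Theorem 4.2** *If $\mu$ has at most $2m$ sign changes, then any $2m$ consecutive nonnegative integers include an admissible index. In particular,* (1.3) *holds.*

*Proof.* Suppose that $\gamma_k<c_m$ for all $k\in\mathcal I:=\{n,\ldots,n+2m-1\}$.

For $k\in\mathcal I$, the measure $\sigma_k:=|p_k|^2\mu_k$ has total mass zero, by (4.1). Moreover, $s\sigma_k=|p_k|^2(1-x_ks)\nu$ is positive with mass at least $1/2$. In view of (4.2), Lemma 3.1 applies to $g_k$ and yields a monic polynomial $\pi_k$ of degree $m-1$.

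The polynomials $\pi_k$, $k\in\mathcal I$, have $2m(m-1)$ zeros in all. Put $\delta:=1/(16m^2)$. The intervals of radius $\delta$ about the moduli of these zeros have total length less than $1/4$. We can therefore fix $r\in[1/4,1/2]$ outside all of them. By (3.1),

$$|g_k(z)|\ge\tfrac12\,8^{-m}\delta^{m-1}=8m^2(128m^2)^{-m}>8c_m,\qquad |z|=r,\quad k\in\mathcal I.$$

If $k$ and $k+1$ both lie in $\mathcal I$, then (4.3) shows that, on $|z|=r$,

$$|a_k-b_k|\le4c_m<2\sqrt{r\,|g_kg_{k+1}|}=2\sqrt{|a_kb_k|}\le|a_k|+|b_k|.$$

Thus $a_k$ and $b_k$ do not vanish on this circle, and their quotient is never negative there. Consequently, they have equally many zeros in $|z|<r$; this is the symmetric form of Rouché's theorem. Writing $\#$ for the number of zeros in $|z|<r$, we obtain

$$\#p_{k+1}+\#R_k=1+\#p_k+\#R_{k+1}.$$

Hence the integers $d_k:=\#p_k-\#R_k$ satisfy $d_{k+1}=d_k+1$, and so

$$d_{n+2m-1}-d_n=2m-1.$$

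On the other hand, Lemma 3.1 gives $|d_k|\le\#p_k+\#R_k=\#g_k\le m-1$ for all $k\in\mathcal I$. This is a contradiction. Finally, (1.3) follows from (2.2). □

A lower bound for $|f|$ now suffices for a polynomial bound on the inverses.

**Corollary 4.3** *Let $f$ be real and integrable. Suppose that $f$ has constant sign on each arc between distinct points $\lambda_1,\ldots,\lambda_L\in\mathbb T$ and changes sign at $2m\ge2$ of these points. If $|f|\ge c\prod_i|\lambda-\lambda_i|^{\beta_i}$ with $c>0$ and $0\le\beta_i\le\beta$, then $\|T_n^{-1}\|\le C(n+1)^{\beta+1}$ for all admissible $n$.*

*Proof.* For $p\in\mathcal P_n$, we have $|p|^2\le(n+1)\|p\|^2$ on $\mathbb T$. Hence the arcs of length $\pi/(L(n+1))$ centered at the $\lambda_i$ contribute at most half of $\|p\|^2$. Outside these arcs, $sf\ge(n+1)^{-\beta-1}/C$. Thus $\sigma_{\min}(N_n)\ge(n+1)^{-\beta-1}/C$, and (2.2) applies. □

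## 5 Condition Numbers of Exact Order

In this section, we remove the extra power of $n$ from Corollary 4.3 under a mild regularity assumption. We denote by $\chi_j$ the orthonormal polynomial of degree $j$ for $\nu$.

### 5.1 Comparison with a Positive Definite System

**Lemma 5.1** *If $n\ge2m$ and $T_n$ is nonsingular, then*

$$\|T_n^{-1}-N_n^{-1}T_n(s)\|\le\Bigl(1+\frac1{\gamma_n}\Bigr)A_n^2,\qquad A_n^2:=\sum_{j=n-2m+1}^{n+2m}\|\chi_j\|^2.$$

*Proof.* Let $\mathcal E$ be the $\nu$-orthogonal complement of $\mathcal P_n^0$ in the span of $\lambda^{-m},\ldots,\lambda^{n+m}$. The functions $\lambda^m\chi_j$, $n-2m<j\le n$, together with $\lambda^{n+m}\bar\chi_j$, $n<j\le n+2m$, form a $\nu$-orthonormal basis of $\mathcal E$. Hence

$$\|e\|\le A_n\|e\|_\nu\quad\text{for all}\quad e\in\mathcal E. \tag{5.1}$$

By (2.4) and the self-adjointness of $K_n$, we have $K_nq-sq\in\mathcal E$ for every $q\in\mathcal P_n$.

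Now let $b\in\mathcal P_n$, and put $p:=T_n^{-1}b$, $\tilde p:=N_n^{-1}T_n(s)b$, and $e:=p-\tilde p$. For $q\in\mathcal P_n$, we have $(p,q)_\nu=[p,K_nq]=(b,K_nq)$ and $(\tilde p,q)_\nu=(b,sq)$. Therefore

$$(e,q)_\nu=(b,K_nq-sq).$$

Taking $q\in\mathcal P_n^0$ shows that $e\in\mathcal E$. Taking $q=e$ and using (5.1) gives $\|e\|_\nu\le A_n(1+1/\gamma_n)\|b\|$. A second application of (5.1) finishes the proof. □

### 5.2 Generating Functions with Power Zeros

We use two known results. First, let $d\nu=h\prod_i|\lambda-\lambda_i|^{\alpha_i}\,d\theta/2\pi$, with finitely many distinct $\lambda_i\in\mathbb T$, exponents $\alpha_i>-1$, and a positive Hölder continuous function $h$. Then Badkov's estimate [2] gives

$$|\chi_j(\lambda)|\le C\prod_i\bigl(|\lambda-\lambda_i|+1/j\bigr)^{-\alpha_i/2},\qquad \lambda\in\mathbb T,\quad j\ge1. \tag{5.2}$$

Second, let $P_+$ be the orthogonal projection of $L^2(\mathbb T)$ onto the Hardy space $H^2$. For a weight $w>0$, let $[w]_{A_2}$ be the supremum, over all arcs, of the product of the means of $w$ and $1/w$. Petermichl's theorem [15], transferred to the circle by periodic extension, states that

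$$\|vP_+u\|\le C\,[v^2]_{A_2}\,\|vu\|\quad\text{for}\quad v>0, \tag{5.3}$$

with an absolute constant $C$.

**Theorem 5.2** *Let $f$ be real with*

$$|f(\lambda)|=h(\lambda)\prod_{i=1}^L|\lambda-\lambda_i|^{\beta_i},$$

*where $h$ is positive and Hölder continuous on $\mathbb T$, the $\lambda_i\in\mathbb T$ are distinct, and $\beta_i\ge0$. Suppose that $f$ has constant sign on each arc between the $\lambda_i$ and changes sign at $2m\ge2$ of them. Let $\beta:=\max_i\beta_i$. Then, for all admissible $n\ge2m$,*

$$\frac{n^\beta}{C}\le\|T_n^{-1}\|\le Cn^\beta\quad\text{if }\beta>0,\qquad\qquad \|T_n^{-1}\|\le C\log n\quad\text{if }\beta=0.$$

*The lower bound holds for every nonsingular $T_n$.*

*Proof.* Let $\omega_n:=n^\beta$ if $\beta>0$, and $\omega_n:=\log n$ if $\beta=0$. Put $\epsilon_i:=1$ if $f$ changes sign at $\lambda_i$, and $\epsilon_i:=0$ otherwise. We abbreviate $\Delta_i:=|\lambda-\lambda_i|+1/n$. By (2.1), the estimate (5.2) applies with $\alpha_i=\beta_i+\epsilon_i$, and it yields

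$$|\chi_j|\le C\prod_i\Delta_i^{-(\beta_i+\epsilon_i)/2},\qquad n-2m<j\le n+2m. \tag{5.4}$$

Squaring and integrating, we get $A_n^2\le C\omega_n$. In view of Lemma 5.1, it remains to bound $\tilde p=N_n^{-1}T_n(s)b$.

We have $\tilde p=\sum_{j\le n}(sb,\chi_j)\chi_j$. With $\chi:=\chi_{n+1}$, the Christoffel–Darboux formula [16] reads

$$\sum_{j=0}^n\chi_j(z)\overline{\chi_j(\lambda)}=\frac{\chi^*(z)\overline{\chi^*(\lambda)}-\chi(z)\overline{\chi(\lambda)}}{1-z\bar\lambda}.$$

Consequently,

$$\tilde p=\chi^*P_+(\overline{\chi^*}\,sb)-\chi P_+(\bar\chi\,sb). \tag{5.5}$$

We choose $\tau:=\min\{\beta/2,1/4\}$ and $v:=\prod_i\Delta_i^{\tau-\epsilon_i/2}$. At each point of $\mathbb T$, all but at most one of the $\Delta_i$ exceed a fixed positive number. Hence (5.4) gives

$$\frac{|\chi|}{v}\le C\prod_i\Delta_i^{-\beta_i/2-\tau}\le Cn^{\beta/2+\tau},\qquad |\chi s|\,v\le C\prod_i\Delta_i^{\tau-\beta_i/2}\le Cn^{\beta/2-\tau}.$$

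Since $|\chi^*|=|\chi|$ on $\mathbb T$, it follows from (5.3) and (5.5) that

$$\|\tilde p\|\le Cn^\beta\,[v^2]_{A_2}\|b\|.$$

If $\beta>0$, then all exponents $2\tau-\epsilon_i$ in $v^2$ lie in $(-1,1)$, and $[v^2]_{A_2}\le C$. If $\beta=0$, then the exponents are $0$ or $-1$, and $[v^2]_{A_2}\le C\log n$. Both facts follow by integrating powers of $|\theta|+1/n$ over intervals. This proves the upper bounds.

The lower bound uses a standard test vector; cf. [3]. Choose $i$ with $\beta_i=\beta$, fix an integer $r>\beta+1$, and let

$$p(\lambda):=\Bigl(\sum_{0\le j\le n/r}(\lambda/\lambda_i)^j\Bigr)^r\in\mathcal P_n,\qquad n\ge1.$$

Then $\|p\|^2\ge n^{2r-1}/C$ and $|p|\le C\min\{n,|\lambda-\lambda_i|^{-1}\}^r$. Therefore $\|T_np\|^2\le\|fp\|^2\le Cn^{2r-1-2\beta}$, as required. □

Since $\|T_n\|\to\|f\|_\infty$, the condition numbers obey the same estimates for large $n$. In particular, suppose that $f$ has a Hölder continuous derivative and exactly $2m$ zeros, all simple. Then one of any $2m$ consecutive matrices $T_n(f)$ has a condition number of order $n$.

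## 6 A Look-Ahead Strategy

The number $\gamma_n$ is not available during the Levinson recursion. In this section, we replace it by a quantity that is. We assume Szegö's condition

$$\int\log|f|\,d\theta>-\infty, \tag{6.1}$$

where $f$ is the density of the absolutely continuous part of $\mu$. All statements refer to exact arithmetic.

### 6.1 A Local Test

By (6.1), there is an outer function $S\in H^2$ with $|S|^2=sf$ almost everywhere on $\mathbb T$; see [16]. For $p=\sum_ju_j\lambda^j\in\mathcal P_n$, we have $\|Sp\|\le\|p\|_\nu$. We compare Taylor coefficients in $p=(Sp)/S$, and we do the same for $p^*$. This gives

$$|u_j|+|u_{n-j}|\le C\|p\|_\nu,\qquad 0\le j\le\min\{2m,n\}. \tag{6.2}$$

Equivalently, the corresponding unit vectors satisfy $\|N_n^{-1/2}e_j\|+\|N_n^{-1/2}e_{n-j}\|\le C$.

Let $E$ be the matrix whose columns are the unit vectors $e_j\in\mathbb C^{n+1}$ with $j<m$ or $j>n-m$. For nonsingular $T_n$, we define

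$$Z_n:=E^HT_n^{-1}E.$$

This matrix has order at most $2m$, and it consists of the four corners of $T_n^{-1}$.

**Lemma 6.1** *Assume* (6.1). *There is a constant $C_0$ such that, whenever $T_n$ is nonsingular,*

$$\|Z_n\|\le\frac{C_0}{\gamma_n}\qquad\text{and}\qquad\frac1{\gamma_n}\le2+2m\,\nu(\mathbb T)\,\|Z_n\|.$$

*Proof.* The first inequality follows from $\|Z_n\|\le\|N_n^{-1/2}E\|^2/\gamma_n$ and (6.2).

For the second, note that the columns of $N_n^{-1}E$ span the $\nu$-orthogonal complement of $\mathcal P_n^0$ in $\mathcal P_n$. Write $p\in\mathcal P_n$ as $p=q+e$, with $q\in\mathcal P_n^0$ and $e=N_n^{-1}Ey$. Then $\|e\|_\nu\le\|p\|_\nu$, and

$$\|y\|^2=(e,Ey)_\nu\le\|e\|_\nu\sqrt{2m\,\nu(\mathbb T)}\,\|y\|.$$

By (2.4), the Hermitian form $(K_np_1-sp_1,p_2)_\nu$ vanishes if either argument lies in $\mathcal P_n^0$. Since $(K_ne,e)_\nu=y^HZ_ny$, we obtain

$$(K_np,p)_\nu=(sp,p)_\nu-(se,e)_\nu+y^HZ_ny.$$

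The modulus of the right-hand side is at most $(2+2m\,\nu(\mathbb T)\|Z_n\|)\|p\|_\nu^2$. □

This suggests the following rule for the decision in step 2) of [10, Algorithm 7.1].

**Algorithm 6.2** (Look-ahead strategy)

0) *Choose a threshold $\vartheta>0$.*

*For $n=0,1,\ldots,$ do:*

1) *If the current block $D^{(l)}$ in* (1.2) *is nonsingular, compute $Z_n$.*

2) *If $D^{(l)}$ is nonsingular and $\|Z_n\|\le\vartheta$, accept $n$ and perform a regular step. Otherwise, perform an inner step.*

By (1.2), $T_n$ is nonsingular exactly when the current block is. In that case, $T_n^{-1}=\sum_kU^{(k)}(D^{(k)})^{-1}(U^{(k)})^H$, where the $U^{(k)}$ are the block columns of $U_n$. The upper left corner of this sum can be accumulated. The other corners involve only the first $m$ and last $m$ rows of at most $m$ final blocks. So, for blocks of size at most $2m$, the cost of the test depends only on $m$.

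### 6.2 Bounds for the Pivot Blocks

Let $n'<n$ be consecutive accepted indices, and let $\Gamma$ be the Schur complement of $T_{n'}$ in $T_n$. The columns of $U_n$ in this block are the coefficient vectors of monic polynomials $\varphi_{n'+1},\ldots,\varphi_n$ with $[\varphi_j,q]=0$ for all $q\in\mathcal P_{n'}$. The first one is a regular formally biorthogonal polynomial, and the others are inner polynomials. By [10, (4.25), (4.26), (5.7), (5.25)], the inner steps take the form

$$\varphi_{j+1}=\lambda\varphi_j-\rho_j\,T_{n'}^{-1}e_0,\qquad\rho_j:=[\lambda\varphi_j,1]. \tag{6.3}$$

Let $\tilde U$ be the trailing principal submatrix of $U_n$ of order $n-n'$. The pivot block is $D=\tilde U^H\Gamma\tilde U$. Up to complex conjugation, the recurrence coefficients in [10, (5.5)–(5.8)] solve linear systems with the matrices $F=\Gamma\tilde U$ of the completed blocks. The right-hand sides consist of zeros, the $\rho_j$, and entries of $F$.

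**Theorem 6.3** *Suppose that $\mu$ has at most $2m$ sign changes and satisfies* (6.1), *and let $\vartheta\ge C_0/c_m$. Then Algorithm* 6.2 *has the following properties, with $C$ depending only on $\mu$, $s$, and $\vartheta$.*

a) *Every block has size at most $2m$, and $\gamma_n\ge1/C$ for every accepted $n$.*

b) *For every block, the matrices $\Gamma$, $D$, $F$ and their inverses have norm at most $C$.*

c) *All recurrence coefficients are bounded by $C$, and $\|\varphi_j\|_\nu\le C$ for all $j$.*

*Proof.* By Lemma 6.1, every admissible index is accepted. So a) follows from Theorem 4.2 and the second inequality in Lemma 6.1. For b) and c), we may assume that $n'\ge2m$, since the earlier blocks are finite in number.

The matrix $\Gamma^{-1}$ is a trailing principal submatrix of $T_n^{-1}$ of order at most $2m$. It is bounded, by a) and (6.2).

To bound $\Gamma$, let $1\le i\le n-n'$. Let $\tilde q_i$ be the quotient in the division of $\lambda^{2m+i-1}$ by the polynomial $\lambda^ms$, and put $q_i:=\lambda^{n'+1-m}\tilde q_i$. Then $\lambda^{n'+i}-sq_i\in\mathcal P_{n'}$, and $\|q_i\|_\nu$ does not depend on $n'$. With $\Pi$ denoting the $\nu$-orthogonal projection onto $\mathcal P_{n'}$, we set

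$$\psi_i:=sq_i-K_{n'}\Pi q_i.$$

Then $\psi_i-\lambda^{n'+i}\in\mathcal P_{n'}$, and (2.3) gives $[\psi_i,q]=0$ for all $q\in\mathcal P_{n'}$. Moreover, $\|\psi_i\|_\nu\le(1+1/\gamma_{n'})\|q_i\|_\nu\le C$. Hence the entries

$$\Gamma_{ij}=[\psi_j,\psi_i]=[\psi_j,sq_i]=(\psi_j,q_i)_\nu$$

are bounded.

Next, we consider (6.3). The starting polynomial is $\varphi_{n'+1}=\psi_1$, and

$$\|T_{n'}^{-1}e_0\|_\nu\le\|N_{n'}^{-1/2}e_0\|/\gamma_{n'}\le C.$$

Since $\lambda^{-1}-\lambda^{m-1}s/s_{-m}\in\mathcal P_{n'}$, we also have

$$|\rho_j|=|[\varphi_j,\lambda^{-1}]|=|(\varphi_j,\lambda^{m-1})_\nu|/|s_m|\le C\|\varphi_j\|_\nu,\qquad n'<j\le n.$$

A block contains fewer than $2m$ inner steps, and so all $\|\varphi_j\|_\nu$ and $|\rho_j|$ are bounded. By (6.2), $\tilde U$ is bounded. It is unit triangular of order at most $2m$, and thus its inverse is bounded as well. The assertions about $D$, $F$, and the recurrence coefficients follow. □

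REMARK. The strategy in [10, Section 6.3] monitors the condition of $\Gamma$ and the size of the recurrence coefficients. By Theorem 6.3, both can be kept bounded with $h_{\max}=2m$, even if the condition numbers of the $T_n$ tend to infinity. Also, by part a), the bounds in Corollary 4.3 and Theorem 5.2 remain valid, with other constants, when "admissible" is replaced by "accepted".

## 7 Examples

In this section, we illustrate the results and their limits.

EXAMPLE 1. Let $f=\cos m\theta$, which has $2m$ sign changes. Sorting the indices modulo $m$ splits $T_n$ into $m$ tridiagonal matrices with zero diagonal and off-diagonal entries $1/2$. Their orders add up to $n+1$ and differ by at most one. Such a matrix is singular exactly when its order is odd. Hence $T_n$ is nonsingular if, and only if, $2m$ divides $n+1$. Runs of $2m-1$ singular matrices recur forever, and so the number $2m$ in Theorems 4.2 and 6.3 is optimal for every $m$.

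EXAMPLE 2. The Kac–Murdock–Szegö matrices with $t_0=0$ and $t_j=2^{-|j|}$, $j\ne0$, are generated by

$$f=\frac{\cos\theta-1/2}{5/4-\cos\theta}.$$

Here $m=1$, and $T_n$ is singular whenever $3$ divides $n$; see [10, Example 3]. Every other index has a singular neighbor, and thus it is admissible by Theorem 4.2. By Theorem 5.2, the nonsingular matrices of this family have condition numbers of exact order $n$.

EXAMPLE 3. For $f=\cos\theta-\cos\theta_0$ with $0<\theta_0<\pi$, the eigenvalues of $T_n$ are $\cos\frac{j\pi}{n+2}-\cos\theta_0$, $1\le j\le n+1$. If $\theta_0/\pi$ is a Liouville number, then all $T_n$ are nonsingular, but $\|T_n^{-1}\|$ is not bounded by any power of $n$. Nevertheless, one of any two consecutive matrices satisfies $\|T_n^{-1}\|\le C(n+1)$.

EXAMPLE 4. For $f=\lambda$ and $s=\cos\theta$, we have $\operatorname{Re}(sf)=\cos^2\theta\ge0$, while every $T_n(f)$ is singular. Thus Theorem 4.2 does not extend to complex measures under the hypothesis $\operatorname{Re}(s\mu)\ge0$.

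## 8 Concluding Remarks

For Hermitian Toeplitz matrices whose generating measure has at most $2m$ sign changes, we showed that a step of length at most $2m$ always reaches a matrix whose inverse is controlled by that of a positive definite Toeplitz matrix. The constant depends only on $m$. Under the additional hypotheses of Sections 5 and 6, this led to condition numbers of exact order for zeros of positive order, and to uniformly bounded pivot blocks.

The step length $2m$ is optimal, but we have not tried to optimize $c_m$, and its true dependence on $m$ remains open. We have not proved a matching lower bound for the case $\beta=0$ of Theorem 5.2. Theorem 6.3 bounds quantities in exact arithmetic and is not a rounding error analysis. Finally, Example 4 indicates that a counterpart for non-Hermitian matrices would have to involve the winding of the generating function.
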